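# HOW MUCH MIXING IS NEEDED FOR ADAPTIVE ESTIMATION OF THE CHANGE POINT?

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ follow a stationary law $P_0$ up to time $[n\theta_n]$ and a stationary law $P_{\eta_n}$ afterwards. Here $\theta_n$ lies in a known compact subinterval of $(0,1)$, $\eta_n\to0$, $n\eta_n^2\to\infty$, and $\{P_\eta\}$ is an unknown regular family with the usual Brownian limit experiment. We ask how much dependence may be present if $\theta_n$ is to be estimated as well as when the family is known. Under a nonincreasing bound $r$ on the $\rho$-mixing coefficients, this is possible if and only if $\sum r(2^k)<\infty$. Under strong mixing at the rate $(\log g)^{-p}$ in the lag $g$, and for families that are regular in every $L_s$, it is possible if and only if $p>1$.

*AMS subject classifications.* 62G05, 62G20, 62M10.

*Key words and phrases.* Adaptive estimation, change point, limit of experiments, mixing.

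## 1. Introduction

Let $\mathcal P=\{P_\eta:-1<\eta<1\}$ be a family of laws of stationary real sequences. We observe $X_1,\dots,X_n$, which follow $P_0$ up to time $m_n=[n\theta_n]$ and $P_{\eta_n}$ from then on. The change is small but detectable, that is, $\eta_n\to0$ and $n\eta_n^2\to\infty$. It may affect the marginal distribution, the dependence, or both. Neither $\mathcal P$ nor $\eta_n$ is known.

For independent observations and a regular family, Ritov (1990) showed that this ignorance costs nothing in the limit. The likelihood ratio can be learned from the two ends of the sample, and the part that is not learned is negligible. Under dependence the unlearned part may accumulate over the $\eta_n^{-2}$ observations around the change. It may then hide the change, although a statistician who knew $\mathcal P$ would not be disturbed by the dependence at all. We determine the mixing rate at which this begins to happen.

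Nonparametric estimators were studied by Carlstein (1988) and Dümbgen (1991). For dependent data, Bai (1994) found the limit law of the least squares estimator of a small shift in a linear process. Ben Hariz, Wylie and Zhang (2007) treated a general change of the marginal distribution when correlations decay like $g^{-a}$. For a change of size $\eta_n$ and $a<1$, their bound on the error is of order $\eta_n^{-2/a}$ observations. Ryabko and Ryabko (2010) obtained consistency for a fixed change between ergodic processes. These papers do not aim at the information bound.

We attain the bound, with an error of order $\eta_n^{-2}$, at logarithmic mixing rates. For $\rho$-mixing the exact condition is $\sum r(2^k)<\infty$, which is familiar from the central limit theorem [Ibragimov (1975), Bradley (1987)]. For strong mixing, and families that are regular in every $L_s$, the critical rate is $1/\log g$. This is far from the conditions of the central limit theorem, which can fail for bounded variables even at polynomial rates [Davydov (1973)]. Our estimator therefore replaces partial sums by sums that are winsorized at every scale.

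The assumptions are given in Section 2. The winsorized sums are studied in Section 3, and the adaptive estimator is constructed in Section 4. In the last section we show that under slower mixing no estimator attains even the right rate in all regular models.

## 2. The limit experiment

For every integer $m$ and every $\eta$ we are given a law $P_{m,\eta}$ of the two-sided sequence. Under it, $(X_i)_{i\le m}$ is distributed as under $P_0$. The distribution of $(X_i)_{i>m}$ differs from its distribution under $P_\eta$ by $o(1)$ in total variation as $\eta\to0$, uniformly in $m$. The two parts need not be independent. The sample is drawn from $P_{m_n,\eta_n}$.

Let $f_{\eta,k}$ be the density of $(X_1,\dots,X_k)$ under $P_\eta$ with respect to a $\sigma$-finite measure. Let $L_n(t)$ be the log-likelihood ratio of the sample for a change at $m_n+[t\eta_n^{-2}]$ against a change at $m_n$.

**ASSUMPTION 1.** $\eta_n>0$, $\eta_n\to0$, $n\eta_n^2\to\infty$, and $\theta_n\in[\varepsilon,1-\varepsilon]$ for a known $\varepsilon>0$.

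**ASSUMPTION 2.** $\mathcal P$ is *regular of order* $s\ge2$, that is:

1. For every $k$, the map $\eta\mapsto f_{\eta,k}^{1/2}$ is differentiable in $L_2$ at $0$. The scores $\Delta_k$ satisfy $k^{-1/2}\Delta_k\Rightarrow N(0,I)$ under $P_0$, with $0<I<\infty$.
2. $\int|f_{\eta,k}^{1/s}-f_{0,k}^{1/s}|^s\le C(k\eta^2)^{s/2}$ whenever $k\eta^2\le1$.

**ASSUMPTION 3.** $L_n(t)\Rightarrow N(-\frac12I|t|,\,I|t|)$ for every $t$.

Assumptions 2 and 3 hold with $s=2$ for independent observations from a regular family with positive information. They hold for every $s$, with $I=1$, when we observe the pairs $(Y_i,C_i)$ in the regression

$$Y_i=G(C_i)+\eta\,1(i>m)+e_i. \tag{1}$$

Here $(C_i)$ is any stationary sequence in a standard Borel space, $G$ is measurable, and the $e_i$ are i.i.d. $N(0,1)$ and independent of $(C_i)$. Indeed, subtracting $G(C_i)$ shows that all likelihood ratios are those of a normal shift. A Borel injection codes each pair as a real number.

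Consider the $\sigma$-fields generated by $(X_i)_{i\le j}$ and $(X_i)_{i\ge j+g}$. Let $\rho(g)$ be the supremum over $j$ of their maximal correlation. Let $\alpha(g)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $j$ and over events $A$, $B$ from the two fields. Then $\alpha(g)\le\rho(g)$.

**ASSUMPTION 4.** One of the following holds uniformly over the laws $P_\eta$ and $P_{m,\eta}$:

(i) $\rho(g)\le r(g)$, where $r$ is nonincreasing and $\sum_k r(2^k)<\infty$;

(ii) $\alpha(g)=O((\log g)^{-p})$, where $p>s/(s-1)$.

Let $W$ be a two-sided standard Brownian motion, and put

$$L(t)=I^{1/2}W(t)-\tfrac12I|t|,\qquad \xi=\frac{\int te^{L(t)}\,dt}{\int e^{L(t)}\,dt}.$$

It will follow from Proposition 1 that the finite-dimensional distributions of $L_n$ converge to those of $L$. The limit experiment is thus that of Ritov (1990). Its best invariant estimator for quadratic loss has error $\xi$, and $E\xi^2=16\zeta(3)/I^2$ [Rubin and Song (1995)]. We call $\hat\theta_n$ *efficient* if $n\eta_n^2(\hat\theta_n-\theta_n)\Rightarrow\xi$.

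We treat the two cases of Assumption 4 together, taking $p=4$ in case (i) and $r=0$ in case (ii). In both cases, bounded variables separated by a lag $g\ge2$ satisfy

$$|\operatorname{Cov}(U,V)|\le r(g)(\operatorname{Var}U\operatorname{Var}V)^{1/2}+C(\log g)^{-p}\|U\|_\infty\|V\|_\infty . \tag{2}$$

Since $r(2^j)$ is monotone and summable, and $p>1$, we have $\alpha(2^j)=O(1/j)$. Fix a number $\gamma$ with

$$0<20\gamma\le\min\{1,\ p(1-1/s)-1\}. \tag{3}$$

Let $R$ be a bounded function of $k$ consecutive observations, and suppose $h=|\eta|k^{1/2}\le1$. The inequality $|v^s-u^s|\le C(u^{s-1}|v-u|+|v-u|^s)$, Hölder's inequality and Assumption 2 give

$$|E_\eta R-E_0R|\le Ch\,\big(E_0|R|^{s/(s-1)}\big)^{1-1/s}+Ch^2\sup|R| . \tag{4}$$

In particular, the left side is at most $Ch\sup|R|$.

## 3. Winsorized sums

Assumptions 2 and 4 are in force in this section. Put

$$\ell_0=1,\qquad \ell_{j+1}=400\,\ell_j+2^{j+1},\qquad c_j=j^\gamma,\qquad h_j=\eta\,\ell_j^{1/2}.$$

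Then $\ell_j/400^j$ increases to a finite limit $\lambda$. A *block of level* $j$ consists of $\ell_j$ consecutive observations. A block of level $j+1$ is made of 400 blocks of level $j$, followed by $2^{j+1}$ observations that will not be used. Write $\chi_c(x)=\max\{-c,\min(x,c)\}$.

Choose a starting level $j_0\ge1$ and a function $\varphi$ of the first $\ell_{j_0}-2^{j_0}$ observations of a block of that level. Set $U_{j_0}=\varphi$. Given the values $U_{j,1},\dots,U_{j,400}$ on the subblocks of a block of level $j+1$, let med be the 200th smallest of them, and define

$$U_{j+1}=\frac1{20}\sum_{i=1}^{400}\big\{\mathrm{med}+\chi_{2c_j}(U_{j,i}-\mathrm{med})\big\}.$$

Note that $U_j$ does not involve the last $2^j$ observations of its block. Repeated medians of groups appear in Rousseeuw and Bassett (1990), and nested gaps in Merlevède, Peligrad and Rio (2009). We need a version that loses almost no information.

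Call $\varphi$ *simple* if it is a finite rational combination of indicators of half-open rectangles with rational vertices.

**LEMMA 1.** *For every $\kappa\in(0,1)$ there are a level $j_0$, a simple $\varphi$, a rational $\omega>0$ and constants $\mu_j$ such that $\psi_J=\omega^{-1}\sin\{\omega(U_J-\mu_J)\}$ satisfies*

$$\limsup E_0\psi_J^2\le I+\kappa,\qquad \liminf h_J^{-1}(E_\eta\psi_J-E_0\psi_J)\ge I-\kappa$$

*whenever $J\to\infty$, $\eta>0$ and $J^\gamma h_J\to0$.*

**PROOF.** Let $k=\ell_{j_0}-2^{j_0}$. Take a large integer $B$ and approximate $\chi_B(k^{-1/2}\Delta_k)$ in $L_2(P_0)$. By Assumption 2 and Fatou's lemma, for every large $j_0$ we obtain a simple $\varphi$ with

$$|\varphi|\le B,\qquad E_0\varphi^2\le I+\kappa/2,\qquad E_0\varphi\Delta_k\ge(I-\kappa/4)k^{1/2}. \tag{5}$$

The constants below may depend on $B$, but not on $j_0$. Define recursively

$$\mu_{j_0}=0,\qquad V_j=U_j-\mu_j,\qquad \bar V_j=\chi_{c_j}(V_j),\qquad \mu_{j+1}=20(\mu_j+E_0\bar V_j).$$

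Let $q=p/\gamma$, so that $q\ge20$ and $c_j^{-q}=j^{-p}$. We claim that for a suitable $K$, every large $j_0$ and all $j\ge j_0$,

$$E_0\bar V_j^2\le I+\kappa,\qquad P_0(|V_j|>x)\le Kx^{-q}\quad\text{for }0<x\le c_j. \tag{6}$$

This holds at $j_0$ if $K\ge B^q$. Suppose it holds up to level $j$.

We begin with the tail. Call a subblock *bad* if $|V_{j,i}|>c_j$. If at most one subblock is bad, then $|\mathrm{med}-\mu_j|\le c_j$. The winsorization then leaves the other values unchanged and brings the bad one within $3c_j$ of $\mu_j$. Hence, in that case,

$$|V_{j+1}|\le\frac3{20}\sum_i|\bar V_{j,i}|+20(I+1)^{1/2}. \tag{7}$$

Let $x_0\le x\le c_{j+1}$, where $x_0\ge60(I+1)^{1/2}$. Put $y=x/180\le c_j$ and $\pi=P_0(|V_j|>y)$. By (7), $|V_{j+1}|>x$ implies that either two of the $|V_{j,i}|$ exceed $y$, or one of the $|\bar V_{j,i}|$ exceeds $2x$. The tail bound in (6) holds for $\bar V_j$ at every $x>0$. Therefore (2) gives

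$$P_0(|V_{j+1}|>x)\le400K(2x)^{-q}+400^2\{\pi+r(2^j)\}\pi+Cj^{-p}.$$

Each term is at most $Kx^{-q}/3$. For the first, use $q\ge20$. For the second, use $\pi\le K180^qx^{-q}$ and $\pi\le(I+1)y^{-2}$, and take $x_0$ and $j_0$ large. For the third, use $(j+1)^{-p}\le x^{-q}$ and take $K$ large. If also $K\ge x_0^q$, the bound is trivial for $x<x_0$. This proves the tail bound at level $j+1$.

Next let

$$\Lambda_j=\frac1{20}\sum_i(\bar V_{j,i}-E_0\bar V_j),\qquad R_j=\bar V_{j+1}-\Lambda_j .$$

We have $R_j=0$ if no subblock is bad and $|V_{j+1}|\le c_{j+1}$. Thus

$$|\Lambda_j|+|R_j|\le Cj^\gamma,\qquad P_0(R_j\ne0)\le Cj^{-p}. \tag{8}$$

From (2) and (8),

$$E_0\bar V_{j+1}^2\le\{1+400\,r(2^j)\}E_0\bar V_j^2+Cj^{2\gamma-p}.$$

Both $r(2^j)$ and $j^{2\gamma-p}$ are summable. Iterating from (5), we get $E_0\bar V_{j+1}^2\le I+\kappa$ if $j_0$ is large. This proves (6).

We turn to the mean. Let $\delta_j=E_\eta\bar V_j-E_0\bar V_j$. By stationarity, $\delta_{j+1}-20\delta_j=E_\eta R_j-E_0R_j$. By (3), (4) and (8), for $j<J$,

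$$|\delta_{j+1}-20\delta_j|\le Ch_{j+1}\{j^{-1-19\gamma}+j^\gamma h_{j+1}\}.$$

Divide by $\eta20^{j+1}$ and sum, to obtain

$$\frac{\delta_J}{\eta20^J}\ge\frac{\delta_{j_0}}{\eta20^{j_0}}-Cj_0^{-19\gamma}-CJ^\gamma h_J .$$

If $c_{j_0}\ge B$, then $\bar V_{j_0}=\varphi$, and $\delta_{j_0}/\eta\to E_0\varphi\Delta_k$ as $\eta\to0$. Also $k/400^{j_0}\to\lambda$ as $j_0\to\infty$. Hence we can fix $j_0$ so that $\liminf\delta_J/h_J\ge I-\kappa/2$.

Finally, once $c_J\ge1/\omega$, we have $|\psi_J|\le|\bar V_J|$ and $|\psi_J-\bar V_J|\le2\omega\bar V_J^2$. The first inequality gives the bound on $E_0\psi_J^2$. By (6), $E_0\bar V_J^4\le C$. So (4) shows that replacing $\bar V_J$ by $\psi_J$ changes $\delta_J/h_J$ by at most $C\omega+CJ^\gamma h_J$. Take $\omega$ small. $\square$

We shall also need ordinary sums over blocks of a high level. Let $Z_i$ be a fixed bounded function of the $i$th of a row of consecutive blocks of level $J\ge1$, not involving the last $2^J$ observations of the block. Suppose that $E_\eta Z_i=0$, and put $S_b=Z_1+\dots+Z_b$. In the next two lemmas, norms and probabilities refer to $P_\eta$, and the constants do not depend on $\eta$, which may be $0$. Both lemmas also hold with time reversed.

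**LEMMA 2.** $\|S_b\|_2\le C\{b^{1/2}\|Z_1\|_2+b(J+\log b)^{-p/2}\|Z_1\|_\infty\}.$

**PROOF.** We use the doubling argument of Ibragimov (1975). Let $w_k=2^{-k/2}\|S_{2^k}\|_2$. Shifting the second half of $S_{2^{k+1}}$ forward by $[2^{k/4}]$ blocks changes it by at most $2^{1+k/4}\|Z_1\|_2$ in norm. The halves are then separated by a lag of at least $2^{J+k/4}$. By (2),

$$w_{k+1}\le\{1+r(2^{[k/4]})\}w_k+C2^{k/2}(J+k)^{-p/2}\|Z_1\|_\infty+C2^{-k/4}\|Z_1\|_2 .$$

The product of the factors in braces converges, and the claim follows for $b=2^k$. For other $b$, use the binary expansion. $\square$

**LEMMA 3.** *Let $J\to\infty$ and $h\asymp J^{-2\gamma}$. Let $Z_1$ and $\eta$ vary with $J$ so that $\|Z_1\|_2=O(1)$ and $h\|Z_1\|_\infty\to0$.*

(a) *If $\|Z_1\|_2\to\sigma$, then $hS_{[t/h^2]}$, $t\ge0$, converges weakly to $\sigma W(t)$ on compact intervals.*

(b) *For $T\ge1$ and $x\ge2h$,*

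$$P_\eta\Big\{\sup_{b\ge1}\frac{h|S_b|}{T+bh^2}>x\Big\}\le Cx^{-2}(T^{-1}+J^{-\gamma})+CJ^{-\gamma}.$$

**PROOF.** Round each $Z_i$ to the nearest multiple of $h^4$. This changes $hS_b$ by at most $h/2$ for $b\le h^{-4}$. A rounded variable takes $O(h^{-5})$ values. Its joint law with its predecessors is therefore within $Ch^{-5}\alpha(2^J)$, in total variation, of the product of the two marginal laws.

It follows that the first $[h^{-4}]$ rounded variables can be coupled with independent copies, with failure probability $O(h^{-9}/J)=O(J^{-\gamma})$. Outside this event, $hS_b$ is within $h$ of the corresponding sum of independent copies of $Z_1$, for all $b\le h^{-4}$. The invariance principle under Lindeberg's condition gives (a). The Hájek–Rényi inequality gives (b) for $b\le h^{-4}$.

For larger $b$, dyadic chaining and Lemma 2 yield

$$\Big\|\max_{b\le2^k}|S_b|\Big\|_2\le\sum_{i=0}^k2^{(k-i)/2}\|S_{2^i}\|_2\le C\{k2^{k/2}+2^k(J+k)^{-p/2}h^{-1}\}.$$

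Since $p>1+20\gamma$,

$$E_\eta\sup_{b>h^{-4}}\Big(\frac{S_b}{bh}\Big)^2\le C\sum_{k:\,2^k>h^{-4}}\{k^22^{-k}h^{-2}+(J+k)^{-p}h^{-4}\}\le CJ^{-\gamma}.$$

Chebyshev's inequality completes the proof. $\square$

## 4. Unknown $\mathcal P$

There are countably many choices of a starting level, a simple $\varphi$, a rational $\omega>0$ and one of the functions $\sin$, $\cos$. Enumerate them once and for all. The $l$th *feature* of a block of level $J$ is the corresponding $\sin(\omega U_J)$ or $\cos(\omega U_J)$. It is $0$ if $J$ is below the starting level. Whatever the unknown $\mu_J$ may be, the statistic $\psi_J$ of Lemma 1 is a linear combination of two fixed features, with a coefficient vector of length $1/\omega$.

For each $J$, cut the sample into consecutive blocks of level $J$, and let $\nu_J=[\varepsilon n/\ell_J]-1$. Let $u_{Jl}$ and $v_{Jl}$ be the averages of the $l$th feature over the first and the last $\nu_J$ complete blocks. These lie before and after the change, respectively. Define $\hat J$ as the smallest $J\ge1$ with $\nu_J\ge1$ and

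$$\hat D_J=\sum_{l\ge1}2^{-l}|v_{Jl}-u_{Jl}|\ge J^{-2\gamma}.$$

If there is no such level, set $\hat\theta_n=1/2$. Otherwise take $J=\hat J$, $\ell=\ell_J$, $\nu=\nu_J$ and

$$M=\max\{1,\ [\log\min(J,\ \nu J^{-4\gamma})]\}.$$

Let $F_i$ be the vector of the first $M$ features of the $i$th block, and let $u$ and $v$ be its averages at the two ends. Let $\hat\Sigma$ be the empirical covariance matrix of $F_1,\dots,F_\nu$. Put

$$\hat a=(\hat\Sigma+M^{-1}\mathrm{Id})^{-1}(v-u),\qquad \hat L(b)=-\sum_{i=1}^b\hat a'\Big(F_i-\frac{u+v}2\Big),$$

and

$$\hat\theta_n=\frac\ell n\,\frac{\sum_b b\,e^{\hat L(b)}}{\sum_be^{\hat L(b)}}, \tag{9}$$

where $0\le b\le n/\ell$. As in Ritov (1990), this is a posterior mean computed from a log-likelihood learned at the ends of the sample. It depends only on the data, $\varepsilon$ and $\gamma$. In local coordinates, write

$$b_n(t)=[(m_n+t\eta_n^{-2})/\ell],\qquad \hat L_n(t)=\hat L(b_n(t))-\hat L(b_n(0)).$$

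**PROPOSITION 1.** *Suppose Assumptions 1–4 hold and $\gamma$ satisfies (3). Then $\hat L_n(t)-L_n(t)\to_p0$ for every $t$, the process $\hat L_n$ converges weakly to $L$ on compact intervals, and*

$$n\eta_n^2(\hat\theta_n-\theta_n)\Rightarrow\xi .$$

**PROOF.** Write $\eta=\eta_n$ and $N=n\eta^2$. The probability of any event concerning only observations after the change may be computed under $P_\eta$, at a cost of $o(1)$.

We first show that $\hat J$ is almost deterministic. Let $J_n$ be the first level at which $J^{2\gamma}h_J\ge1$. Then $J_n\to\infty$ and $J_n=O(\log n)$. From one level to the next, $J^{2\gamma}h_J$ grows by a bounded factor which is at least 20.

Let $D_J$ be $\hat D_J$ with the averages replaced by expectations under $P_0$ and $P_\eta$. By (4), $D_J\le Ch_J$ when $h_J\le1$. By Lemma 1, there is $c>0$ such that eventually $D_J\ge ch_J$ along any sequence $J=J_n+O(1)$. Hence there is a fixed integer $i_0$ such that, for large $n$,

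$$D_J\le\tfrac12J^{-2\gamma}\quad\text{for }J\le J_n-i_0,\qquad D_J\ge2J^{-2\gamma}\quad\text{for }J=J_n+i_0 .$$

Note that $J+\log\nu_J\ge c\log n$ at these levels. By Lemma 2 and Chebyshev's inequality, the probability that $|\hat D_J-D_J|\ge\frac12J^{-2\gamma}$ for some $J\le J_n+i_0$ is at most

$$C\sum_{J\le J_n+i_0}J^{4\gamma}\{\ell_J/n+(\log n)^{-p}\}+o(1)\le C\{N^{-1}+(\log n)^{1+4\gamma-p}\}+o(1).$$

Thus $|\hat J-J_n|\le i_0$ with probability tending to 1.

Until the last paragraph of the proof, let $J=J_n+O(1)$ be nonrandom and write $h=h_J$. Then $h\asymp J^{-2\gamma}$ and $\nu\asymp N/h^2$. Moreover $M\to\infty$, more slowly than any power of $J$ or of $N$.

Next we compare $\hat a$ with its population version. Let $\Sigma$ be the covariance matrix of $F_1$ under $P_0$, and put

$$d=h^{-1}(E_\eta F_1-E_0F_1),\qquad \bar F=\tfrac12(E_0F_1+E_\eta F_1),\qquad a=(\Sigma+M^{-1}\mathrm{Id})^{-1}d .$$

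The coordinates of $d$ are bounded, by (4). So $|a|\le CM^{3/2}$ and $|a'F_i|\le CM^2$.

Let $\beta_n=N^{-1/2}+J^{-1/4}$. By Lemma 2, every entry of $u-E_0F_1$, $v-E_\eta F_1$ and $\hat\Sigma-\Sigma$ has $L_2$ norm at most $Ch\beta_n$ under the corresponding stationary law. Since

$$\hat a/h-a=(\hat\Sigma+M^{-1}\mathrm{Id})^{-1}\{(v-u)/h-d-(\hat\Sigma-\Sigma)a\},$$

we obtain

$$|\hat a/h-a|=O_p(M^4\beta_n),\qquad |(u+v)/2-\bar F|=O_p(Mh\beta_n). \tag{10}$$

Define $T_n(t)$ like $\hat L_n(t)$, with $ha$ in place of $\hat a$ and $\bar F$ in place of $(u+v)/2$. It is a sum over $|t|h^{-2}+O(1)$ blocks. Any single block, including one that straddles the change, contributes $O(hM^2)=o(1)$.

Apply Lemma 3(b), with $T=1$ and $x=M$, to each centered feature on each side of the change. It follows that the sum of $h(F_i-\bar F)$ over these blocks has length $(1+|t|)O_p(M^{3/2})$, uniformly in $t$. Together with (10), this gives

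$$\sup_t\frac{|\hat L_n(t)-T_n(t)|}{1+|t|}=O_p(M^6\beta_n)=o_p(1), \tag{11}$$

where $t$ ranges over the whole sample.

We now identify the limit of $T_n$. Let $\sigma_n^2=a'\Sigma a$ and

$$I_n=a'd=\sigma_n^2+|a|^2/M=\max_c\,\{2c'd-c'\Sigma c-|c|^2/M\}.$$

Choose $c$ so that $c'F_1=\psi_J$. Lemma 1 gives $\liminf I_n\ge I-3\kappa$ for every $\kappa$, and so $\liminf I_n\ge I$. Applying (4) to $a'(F_1-E_0F_1)$ gives $I_n\le C\sigma_n+o(1)$. Since $\sigma_n^2\le I_n$, both sequences are bounded. By (4) again, the variance of $a'F_1$ under $P_\eta$ is $\sigma_n^2+O(hM^4)$.

Pass to a subsequence along which $I_n\to I_*$ and $\sigma_n\to\sigma$. Then

$$I\le I_*,\qquad \sigma^2\le I_* . \tag{12}$$

By Lemma 3(a), $T_n$ converges weakly on compact intervals to $\sigma W(t)-\frac12I_*|t|$. The two sides are independent in the limit because $\alpha(2^J)\to0$.

Fix $t\ne0$. If the change is moved to $m_n+[t\eta^{-2}]$, the same lemma gives $T_n(t)\Rightarrow N(\frac12I_*|t|,\sigma^2|t|)$. The two sequences of laws are mutually contiguous by Assumption 3, so $\sigma>0$. Let $(\Lambda,\Theta)$ be any subsequential limit in law of $(L_n(t),T_n(t))$. Le Cam's third lemma shows that $E(e^\Lambda\mid\Theta)$ is the ratio of the two normal densities at $\Theta$, which is $\exp(I_*\Theta/\sigma^2)$. By Jensen's inequality,

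$$e^{-I|t|/8}=Ee^{\Lambda/2}\le E\{E(e^\Lambda\mid\Theta)^{1/2}\}=e^{-I_*^2|t|/(8\sigma^2)}. \tag{13}$$

Combining (12) and (13), we have $I\le I_*\le I_*^2/\sigma^2\le I$. Hence $I_*=\sigma^2=I$. Equality then holds in (13), which forces $e^\Lambda=E(e^\Lambda\mid\Theta)=e^\Theta$. The subsequences were arbitrary. Therefore $T_n\Rightarrow L$ and $T_n(t)-L_n(t)\to_p0$. By (11), the same is true of $\hat L_n$.

For the tails, apply Lemma 3(b) to the centered $a'F_i$, with $x=I/16$. With (11), it shows that, with probability at least $1-C/T-o(1)$,

$$\hat L_n(t)\le-I|t|/4\qquad\text{for all }|t|\ge T. \tag{14}$$

Up to an error $O(h^2)$, the variable $n\eta^2(\hat\theta_n-\theta_n)$ is the ratio of the Riemann sums, of mesh $h^2$, of $te^{\hat L_n(t)}$ and $e^{\hat L_n(t)}$. Weak convergence on compact intervals and (14) show that it converges in law to $\xi$.

It remains to return to the random level. For each of the $2i_0+1$ possible levels, $\hat L_n$ is asymptotically equicontinuous, satisfies (14), and differs from $L_n$ by $o_p(1)$ at every $t$. These processes therefore differ from one another by $o_p(1)$ uniformly on compact intervals, and the corresponding estimators differ by $o_p(1/N)$. All the conclusions thus hold for $\hat J$. $\square$

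## 5. Slower mixing

We now show that the series condition in Assumption 4(i) cannot be relaxed. The example is of the form (1), so that a statistician who knows $G$ faces a shift in independent normal variables. Following Ritov (1990), call $\hat\theta_n$ *regular* at $\theta_0$ if $n\eta_n^2(\hat\theta_n-\theta_n)$ has one and the same limit law for all sequences $\theta_n=\theta_0+O(n^{-1}\eta_n^{-2})$.

**PROPOSITION 2.** *Let $r$ be nonincreasing, with values in $[0,1]$, and suppose $\sum r(2^k)=\infty$. Let $\eta_n$ be as in Assumption 1 and let $\theta_0\in(\varepsilon,1-\varepsilon)$. Let $\hat\theta_n$ be any estimator, which may depend on $r$, $\{\eta_n\}$ and $\theta_0$. Then there is a model (1), not depending on $n$, whose laws all satisfy $\rho(g)\le r(g)$ for every $g$, and in which:*

(a) *for some sequence $\theta_n\to\theta_0$, we have $n\eta_n^2|\hat\theta_n-\theta_n|\to_p\infty$ along a subsequence;*

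(b) *$\hat\theta_n$ is not regular at $\theta_0$.*

We use two standard facts [see Bradley (2005), Sections 5 and 7]. By the Kolmogorov–Rozanov theorem, the maximal correlation between two jointly Gaussian families is the supremum of the correlations between their linear combinations. By the Csáki–Fischer theorem, a vector of countably many independent sequences has $\rho(g)$ equal to the supremum of their coefficients. Spectral densities are normalized so that white noise of unit variance has density 1.

**LEMMA 4.** *Let $r$ be as in Proposition 2. For every $A$ there is a centered stationary Gaussian sequence with unit variance, with $\rho\le r$, and with a continuous positive spectral density $w$ such that $w(0)\ge A$.*

**PROOF.** Let $\tau_k=r(2^{k+1})/24$, and put

$$A_k(z)=2^{-k}\sum_{i=0}^{2^k-1}z^i,\qquad H(z)=\prod_{k=1}^K\{1+\tau_kA_k(z)\}.$$

Let $(B_i)$ be the Gaussian moving average with transfer function $H$. For $z=e^{ix}$ and $0<|x|\le\pi$,

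$$|A_k(z)|\le\min\{1,\ \pi/(2^k|x|)\},\qquad |\operatorname{Im}A_k(z)|\le2^{k-1}|x| .$$

Hence $\sum_k|A_k|\le\log_2(\pi/|x|)+2$ and $\sum_k|\operatorname{Im}A_k|\le6$. The first bound gives $|H|^2\le C|x|^{-1/2}$, so the variance is bounded uniformly in $K$. On the other hand, $H(1)=\prod(1+\tau_k)\to\infty$. After normalization, $w(0)\ge A$ for large $K$.

To bound $\rho(g)$ we argue as in Helson and Sarason (1967). Let $2^{k_0}\le g<2^{k_0+1}$. Let $\tilde H$ be the product of the factors with $k\ge k_0$, and let $(\tilde B_i)$ be the corresponding moving average. The other factors have total degree less than $g$. So $\rho(g)$ for $B$ is at most $\rho(1)$ for $\tilde B$.

For real polynomials $u$ and $v$,

$$\operatorname{Cov}\Big(\sum_{i\ge0}u_i\tilde B_{-i},\ \sum_{i\ge0}v_i\tilde B_{1+i}\Big)=\frac1{2\pi}\int zuv|\tilde H|^2\,dx=\frac1{2\pi}\int zuv\,(|\tilde H|^2-\tilde H^2)\,dx,$$

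because $zuv\tilde H^2$ is a polynomial without constant term. By the Cauchy–Schwarz inequality, the correlation is at most $2\sup|\arg\tilde H|$. Since $|\arg(1+\tau_kA_k)|\le2\tau_k|\operatorname{Im}A_k|$, this is at most $24\tau_{k_0}\le r(g)$. $\square$

**PROOF OF PROPOSITION 2.** As in Ritov and Bickel (1990), we put into one model infinitely many random components, each aimed at a different sample size.

For $j\ge2$, let $B^{(j)}$ be independent sequences from Lemma 4, with $w_j(0)\ge4^jj^4$, and independent of $(e_i)$. Let $q_j$ be a function with finitely many values and $|q_j(x)|\le|x|$, to be chosen below. Let $\pi_j$ be a permutation of its range. In (1), take

$$C_i=(C_i^{(j)})_{j\ge2},\qquad C_i^{(j)}=\pi_j\big(q_j(B_i^{(j)})\big),\qquad G(C_i)=\sum_j2^{-j}\pi_j^{-1}(C_i^{(j)}).$$

The series converges almost surely. For every choice of the permutations, the Csáki–Fischer theorem gives $\rho\le r$. We now draw the $\pi_j$ independently and uniformly. Let $\bar P_m$ be the law of the sample with a change at $m$, averaged over the permutations.

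Fix $j$, and consider first the Gaussian vector

$$e_i+2^{-j}B_i^{(j)}+\eta_n1(i>m),\qquad i\le n. \tag{15}$$

Let $\Gamma$ be its covariance matrix. For two values of $m$ at distance $k$, the Kullback–Leibler divergence is $\frac12\eta_n^2y'\Gamma^{-1}y$, where $y$ is the indicator of an interval of length $k$. The Cauchy–Schwarz inequality and Fejér's theorem give

$$y'\Gamma^{-1}y=\sup_v\frac{(y'v)^2}{v'\Gamma v}\le\frac1{2\pi}\int\frac{|\sum_{l=1}^ke^{ilx}|^2}{1+4^{-j}w_j(x)}\,dx\le kj^{-4}+K_j,$$

with $K_j$ independent of $k$ and $n$. Choose an increasing sequence $n_j$ such that, at $n=n_j$, we have $\eta_n^2(K_j+1)\le j^{-2}$ and $n\eta_n^2\ge j^3/\varepsilon$. By Pinsker's inequality, any two of the laws of (15) with

$$0\le m-[n\theta_0]\le j^2\eta_n^{-2} \tag{16}$$

are then within $1/j$ in total variation.

The variables $B_1^{(j)},\dots,B_n^{(j)}$ are almost surely distinct. Choose $q_j$ so fine that, at $n=n_j$,

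$$P\{q_j(B_i^{(j)}),\ i\le n,\text{ are not all distinct}\}+E\Big[\sum_{i\le n}\{q_j(B_i^{(j)})-B_i^{(j)}\}^2\Big]^{1/2}\le\frac1j .$$

Given $e$ and $B^{(j)}$, if the quantized values are distinct, their random labels $C_i^{(j)}$ form a uniform sample without replacement. Also, two normal laws with identity covariance differ in total variation by at most the distance between their means. Hence the joint law of

$$\big(e_i+2^{-j}q_j(B_i^{(j)})+\eta_n1(i>m),\ \ C_i^{(j)}\big)_{i\le n} \tag{17}$$

is within $1/j$ of the product of the law of (15) and a law that does not depend on $m$. Under $\bar P_m$, the sample is a function of (17) and of independent variables whose law does not depend on $m$. We conclude that, at $n=n_j$ and for all $m$, $m'$ in the range (16),

$$\sup_A|\bar P_m(A)-\bar P_{m'}(A)|\le3/j . \tag{18}$$

To prove (a), consider the $j$ points $m=[n\theta_0]+[ij\eta_n^{-2}]$, $0\le i<j$. The events $\{\eta_n^2|n\hat\theta_n-m|<j/3\}$ are disjoint. By (18), one of them has probability at most $4/j$ under its own $\bar P_m$. Set $\theta_{n_j}=m/n_j$ for that point, and $\theta_n=\theta_0$ for all other $n$. Then $\theta_n\to\theta_0$. The conditional probability of the chosen event, given the permutations, tends to 0 in mean, and hence almost surely along a subsequence. So (a) holds for almost every choice of the permutations.

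To prove (b), fix an integer $c\ge1$. For $i\ge0$, let $p_{ij}$ be the conditional probability, at $n=n_j$, of

$$\{|n\eta_n^2(\hat\theta_n-\theta_0)-2ci|<c\}$$

when the change is at $[n\theta_0]+[2ci\eta_n^{-2}]$. These events are disjoint in $i$. By (18) and Fatou's lemma, $E\sum_i\liminf_jp_{ij}\le1$. Thus, for almost every choice of the permutations, the sum is finite for every $c$. If $\hat\theta_n$ were regular, all its terms would exceed $1/2$ for a large $c$. $\square$

Call an estimator *adaptive* over a class of models if it is efficient in each of them, for all sequences $\eta_n$, $\theta_n$ that satisfy Assumptions 1 and 3. The two propositions give the following.

**COROLLARY.** (a) *Let $r$ be nonincreasing, with values in $[0,1]$. There is an adaptive estimator over the models that are regular of order 2 and satisfy $\rho\le r$ if and only if $\sum r(2^k)<\infty$.*

(b) *There is an adaptive estimator over the models that are regular of every order and satisfy $\alpha(g)=O((\log g)^{-p})$ if and only if $p>1$.*

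Part (a) is immediate. For (b), if $p>1$, apply Proposition 1 with $s$ so large that $p>s/(s-1)$. If $p\le1$, apply Proposition 2 with $r(g)=1/\log(eg)$.

For families that are regular only of a finite order $s$, we have not decided the strong mixing rates $1<p\le s/(s-1)$. The convergence in Proposition 1 is in distribution and for each fixed $\mathcal P$; no uniformity over families is claimed.
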